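\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\df}{\mathfrak{d}}

\begin{document}

\title[Conjugate Phase Retrieval at Low Sampling Rates]{Conjugate Phase Retrieval in Paley-Wiener Space at Arbitrarily Low Sampling Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Littmann and Weber showed that magnitudes of structured convolutions determine a signal in $PW_\pi$ up to a phase factor and conjugation. Their schemes use at least four times the Nyquist rate for all signals, and three times the Nyquist rate for generic signals. We show that there is no minimal rate once the coefficients of the convolutions may have Gaussian tails: six explicit real convolutions, sampled on a separated set of arbitrarily small density, determine every signal. We also find the critical rate for convolutions with finitely many terms. Every rate above twice the Nyquist rate suffices for all signals, with two terms in each convolution. Below twice the Nyquist rate every scheme fails, even if the coefficients and shifts change from sample to sample, provided that the number of terms and the shifts remain bounded. With complex coefficients, the same thresholds hold for phase retrieval.
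\end{abstract}
\maketitle

\section{Introduction}

How many phaseless samples per unit of time does it take to identify a complex bandlimited signal? Magnitudes of linear measurements never detect a constant phase factor, and if the measurements are real they do not detect conjugation either. Recovery up to these two ambiguities is called conjugate phase retrieval.

We first fix the terminology. Let $PW_\gamma$ be the space of $f\in L^2(\R)$ whose Fourier transform vanishes outside $[-\gamma,\gamma]$, regarded as entire functions. Put $f^\sharp(z)=\overline{f(\bar z)}$, and write
\[
 f\sim g \quad\text{if } f=\lambda g \text{ or } f=\lambda g^\sharp \text{ with } |\lambda|=1 .
\]
By a \emph{structured convolution} we mean an operator
\[
 Tf=\sum_k c_k f(\cdot+b_k),\qquad b_k\in\R,\quad \sum_k|c_k|<\infty .
\]
It is \emph{finite} if the sum is finite, and \emph{real} if all $c_k$ are real. A sampling scheme
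\begin{equation}\label{Eq:scheme}
 \{|T_mf(t_n)| : m=0,\dots,M-1;\ n\in\Z\}
\end{equation}
\emph{does conjugate phase retrieval} on $PW_\pi$ if any two signals $f,g\in PW_\pi$ with the same data satisfy $f\sim g$. It \emph{does phase retrieval} if they always satisfy $f=\lambda g$ with $|\lambda|=1$. Its \emph{rate} is $M\,\mathcal D^+(\{t_n\})$, where
\[
 \mathcal D^+(\{t_n\})=\lim_{h\to\infty}\sup_{x\in\R}\frac{\#\{n:t_n\in[x,x+h]\}}{h}.
\]
Thus the rate counts the samples of all the convolutions together, and the Nyquist rate is $1$. We address two questions:
\begin{enumerate}
\item[(a)] how small can the rate be if every signal in $PW_\pi$ is to be determined?
\item[(b)] how small can it be if the convolutions are required to be finite?
\end{enumerate}
The infimum is $0$ in (a), by Theorem \ref{Th:gauss}. It is $2$ in (b), by Theorems \ref{Th:finite} and \ref{Th:lower}.

Conjugate phase retrieval by frames was introduced in \cite{EL20}, and uniqueness from magnitudes on the whole line goes back to McDonald \cite{McD04}. Our starting point is the main theorem of Lai, Littmann and Weber \cite{LLW}, recalled as Theorem \ref{Th:LLW} below. It concerns finite structured convolutions and has rate at least $2M$. The same paper obtains rate $4$ for all signals and rate $3$ for generic signals. Cheng, Wu and Xian \cite{CWX25} give further schemes of rate $3$, under non-collinearity conditions on the samples of the signal. For phase retrieval, the rate $4$ appears in \cite{PYB14}, and it is achieved for all signals with two Gaussian filters in \cite{Wel23} and with two wavelets in \cite{LNWZ26}. We have found no scheme in the literature that determines all complex signals at a rate below $4$. For real signals and point samples the critical rate is $2$ \cite{Tha11,ADGT17}.

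Our sampling sets are very small perturbations of lattices. Landau \cite{Lan64} discovered that perturbed lattices can be sets of uniqueness for large spectra with periodic gaps, and the phenomenon was developed in \cite{Ole97,Ula01,BOU06,OU08}. We borrow the perturbation argument from that literature. The spectrum $[-\pi,\pi]$ has no gaps, so our task is to design convolutions whose squared magnitudes satisfy a linear relation that can play the role of a gap.

\section{Conjugate Phase Retrieval}

Subsection \ref{ssec:prelim} contains the known result and two lemmas. We treat Gaussian coefficients in Subsection \ref{ssec:gauss} and finite convolutions in Subsection \ref{ssec:finite}. Other bandwidths follow by dilation.

\subsection{Preliminary Results}\label{ssec:prelim}

\begin{definition}
A $K\times M$ matrix $V=[\vec v_0\ \dots\ \vec v_{M-1}]$ does \emph{conjugate phase retrieval} on $\C^K$ if the numbers $|\langle\vec x,\vec v_m\rangle|$ determine each $\vec x\in\C^K$ up to a unimodular factor and entrywise conjugation. It does \emph{phase retrieval} if they determine $\vec x$ up to a unimodular factor.
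\end{definition}

Fix real shifts $b_0,\dots,b_{K-1}$, normalized by $b_0=0$, and let $\Gamma$ be the group they generate. As in \cite{LLW}, for $\vec v=(v_0,\dots,v_{K-1})$ we write
\[
 \vec v\ast f=\sum_{k=0}^{K-1}\overline{v_k}\,f(\cdot+b_k).
\]

\begin{thmalpha}[{\cite[Theorem 3]{LLW}}]\label{Th:LLW}
If $V$ does conjugate phase retrieval on $\C^K$, the group $\Gamma$ has density greater than one, and $\{t_n\}$ is a set of sampling for $PW_{2\pi}$, then $\{|\vec v_m\ast f(t_n)|\}_{m,n}$ does conjugate phase retrieval on $PW_\pi$.
\end{thmalpha}

We need only that $\Gamma$ has density at least one, which means that $\Gamma$ is dense or equals $\beta\Z$ with $0<\beta\le1$. The first lemma is the continuous form of Theorem \ref{Th:LLW} and is essentially contained in \cite{McD04,LLW}.

\begin{lemma}\label{L:line}
Let $V$ do conjugate phase retrieval on $\C^K$, and let $f,g$ be entire functions with $|\vec v_m\ast f|=|\vec v_m\ast g|$ on $\R$ for all $m$. Suppose either that $\Gamma$ is dense, or that $\Gamma$ has density at least one and $f,g\in PW_\pi$. Then $f\sim g$. If $V$ does phase retrieval, then $f=\lambda g$ with $|\lambda|=1$.
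\end{lemma}

\begin{proof}
For each $x\in\R$ the identities
\[
 f(x+b_j)\overline{f(x+b_k)}=g(x+b_j)\overline{g(x+b_k)},\qquad 0\le j,k<K,
\]
hold either as written or with $g^\sharp$ in place of $g$. If $V$ does phase retrieval, they hold as written. One of the alternatives holds for uncountably many $x$, hence for all real $x$ by analyticity. Replacing $g$ by $g^\sharp$ if necessary, we assume that it is the first. Then $|f|=|g|$ on $\R$, and we may assume $f\ne0$. Since $\Gamma$ is countable, $f$ has no zero on some coset $x_0+\Gamma$. On this coset $g/f$ is unimodular and invariant under every shift $b_k$, so it is constant. Under either hypothesis the coset is a set of uniqueness.
\end{proof}

The second lemma isolates the perturbation argument of Olevskii and Ulanovskii; compare \cite{Ula01,BOU06,OU08}. Let $\mathcal E$ be the algebra of entire functions that are bounded on every horizontal strip. It contains every $PW_\gamma$, and it is preserved by differentiation, by $f\mapsto f^\sharp$, and by structured convolutions.

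\begin{lemma}\label{L:perturb}
Let $a>0$ and $0<\delta_n\le1$, and let $\{H_l\}\subset\mathcal E$ be a finite family with $H_l(na+\delta_n)=0$ for all $l$ and all $n\in\Z$. Suppose that for every $s\ge0$,
\begin{equation}\label{Eq:rigid}
 H_l^{(s)}(na)=O(\delta_n)\text{ for all } l\quad\Longrightarrow\quad H_l^{(s)}(na)=0\text{ for all } l,n .
\end{equation}
Then every $H_l$ vanishes identically.
\end{lemma}

\begin{proof}
Assume that the derivatives of order less than $s$ of all the $H_l$ vanish on $a\Z$; for $s=0$ this is no assumption. Since $H_l^{(s+1)}$ is bounded on $\R$, Taylor's formula gives
\[
 0=H_l(na+\delta_n)=\frac{\delta_n^s}{s!}H_l^{(s)}(na)+O(\delta_n^{s+1})
\]
uniformly in $n$. Hence $H_l^{(s)}(na)=O(\delta_n)$, and these numbers vanish by \eqref{Eq:rigid}. By induction, all derivatives of $H_l$ vanish at $0$.
\end{proof}

\subsection{Conjugate Phase Retrieval Using Gaussian Coefficients}\label{ssec:gauss}

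For $a>0$ and $\kappa>0$ define three real structured convolutions and a sampling set by
\begin{equation}\label{Eq:Q}
 Q_lf=\sum_{k\in\Z}e^{-\kappa(k-l/3)^2}f(\cdot+ka)\quad(l=0,1,2),\qquad t_n=na+e^{-|n|^3}.
\end{equation}
The set $\{t_n\}$ has density $1/a$, and it is separated if $a\ge1$. Our main result says that, after composition with the $Q_l$, this set can replace the set of sampling in Theorem \ref{Th:LLW}, however large $a$ is.

\begin{theorem}\label{Th:gauss}
Let $V$ be a $K\times M$ matrix that does conjugate phase retrieval on $\C^K$, and let $\Gamma$ have density at least one. For all $a>0$ and $\kappa>0$, the scheme
\[
 \{|Q_l(\vec v_m\ast f)(t_n)| : l=0,1,2;\ m=0,\dots,M-1;\ n\in\Z\},
\]
whose rate is $3M/a$, does conjugate phase retrieval on $PW_\pi$. If $V$ does phase retrieval, then so does the scheme.
\end{theorem}

The proof rests on the next proposition. It uses the fact that a product of two integer translates of a Gaussian is a Gaussian centered on $\frac12\Z$, which Gr\"ochenig \cite{Gro20} exploited for phase retrieval in shift-invariant spaces.

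\begin{proposition}\label{P:three}
If $F,G\in\mathcal E$ and $|Q_lF(t_n)|=|Q_lG(t_n)|$ for $l=0,1,2$ and all $n\in\Z$, then $|Q_lF|=|Q_lG|$ on $\R$ for $l=0,1,2$.
\end{proposition}

\begin{proof}
We apply Lemma \ref{L:perturb} to $H_l=Q_lF\,(Q_lF)^\sharp-Q_lG\,(Q_lG)^\sharp$ with $\delta_n=e^{-|n|^3}$. Fix $s\ge0$, and arrange the values in \eqref{Eq:rigid} into a single sequence
\[
 h_{3n+l}=H_l^{(s)}(na).
\]
Write $\chi(x)=e^{-\kappa x^2}$. For $j=3n+l$ we have
\[
 Q_lF(x+na)=\sum_k\chi(k-j/3)F(x+ka).
\]
Therefore
\begin{equation}\label{Eq:h}
 h_j=\sum_{k,k'\in\Z}c_{k,k'}\,\chi(k-j/3)\,\chi(k'-j/3),
\end{equation}
where $c_{k,k'}$ is the $s$-th derivative at $x=0$ of
\[
 F(x+ka)F^\sharp(x+k'a)-G(x+ka)G^\sharp(x+k'a).
\]
These coefficients are bounded and do not depend on $j$.

Let $p\in\Z+\frac12$. As a function of $j$, the product
\[
 \chi(p-j/3)\,\chi(k-j/3)\,\chi(k'-j/3)
\]
is a constant multiple of $\exp\big(-\frac\kappa3(j-p-k-k')^2\big)$. The reflection $j\mapsto2(p+k+k')-j$ preserves this function and changes the parity of $j$. Its alternating sum over $j$ is therefore zero. Inserting \eqref{Eq:h} and using absolute convergence, we obtain
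\begin{equation}\label{Eq:relation}
 \sum_{j\in\Z}(-1)^j\chi(p-j/3)\,h_j=0\qquad\text{for all }p\in\Z+\tfrac12 .
\end{equation}

Now suppose that $H_l^{(s)}(na)=O(\delta_n)$ for each $l$. Then $h_j=O(e^{-c|j|^3})$ for some $c>0$, so
\[
 E(z)=\sum_{j\in\Z}(-1)^jh_j\,e^{-\kappa j^2/9}\,e^{2\kappa jz/3}
\]
is entire and satisfies $|E(z)|\le Ce^{C|z|^{3/2}}$. It has period $3\pi i/\kappa$, and by \eqref{Eq:relation} it vanishes on $\Z+\frac12$. Thus it vanishes on a translate of a two-dimensional lattice. By Jensen's formula, an entire function of order less than $2$ with this property is zero. Uniqueness of Laurent coefficients gives $h_j=0$ for all $j$, which proves \eqref{Eq:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:gauss}]
Let $f$ and $g$ have the same data. Apply Proposition \ref{P:three} to $\vec v_m\ast f$ and $\vec v_m\ast g$. Since structured convolutions commute, we get
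\[
 |\vec v_m\ast Q_0f|=|\vec v_m\ast Q_0g|\quad\text{on }\R\text{ for all }m.
\]
By Lemma \ref{L:line}, either $Q_0f=\lambda Q_0g$ or $Q_0f=\lambda(Q_0g)^\sharp=\lambda Q_0(g^\sharp)$, with $|\lambda|=1$. The first case occurs if $V$ does phase retrieval. It remains to cancel $Q_0$. By Poisson summation,
\[
 \sum_ke^{-\kappa k^2}e^{ik\xi}=\sqrt{\pi/\kappa}\,\sum_ke^{-(\xi-2\pi k)^2/(4\kappa)}>0 .
\]
The reciprocal of this function is smooth and periodic. Its Fourier coefficients define a structured convolution that inverts $Q_0$ on $\mathcal E$.
\end{proof}

\begin{example}\label{Ex:six}
Take $b_0=0$, $b_1=1$ and
\begin{equation}\label{Eq:V}
 V=\begin{bmatrix}1&0&1\\0&1&-1\end{bmatrix}.
\end{equation}
This matrix does conjugate phase retrieval \cite{EL20}, since its data give $|x_0|$, $|x_1|$ and $\re(x_0\overline{x_1})$. The second convolution is a translate of the first, so in the proof above we need Proposition \ref{P:three} for the first and third columns only. Hence every $f\in PW_\pi$ is determined up to $\sim$ by the six sequences
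\[
 |Q_lf(t_n)|,\qquad|Q_lf(t_n+1)-Q_lf(t_n)|,\qquad l=0,1,2 .
\]
The rate is $6/a$, with $a$ arbitrary. Adding the column $(1,i)^T$ gives phase retrieval from nine sequences.
\end{example}

\subsection{Conjugate Phase Retrieval Using Finite Structured Convolutions}\label{ssec:finite}

We now return to the finite convolutions of \cite{LLW}. The idea is to move slowly through the columns of $V$ as the sampling point advances, so that all the columns share one sequence of samples of density slightly above $2$.

Choose a curve $\vec w:\R\to\C^K$ that passes through a nonzero multiple of each column of $V$, and for which the entries of $\vec w(y)\vec w(y)^*$ are trigonometric polynomials of period $1$ and degree at most $d$. For large enough $d$ such a curve exists by trigonometric interpolation. It can be taken real if $V$ is real.

\begin{theorem}\label{Th:finite}
Let $V$ and $\Gamma$ be as in Theorem \ref{Th:gauss}. Let $L$ be a positive integer, let $0<\beta<\frac12-\frac dL$, and put $t_n=nL\beta+2^{-|n|}$. Then the scheme
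\[
 \{|\vec w(l/L)\ast f(t_n+l\beta)| : l=0,\dots,L-1;\ n\in\Z\}
\]
does conjugate phase retrieval on $PW_\pi$. If $V$ does phase retrieval, then so does the scheme.
\end{theorem}

This scheme has the form \eqref{Eq:scheme}, with $L$ finite structured convolutions and one sampling set. Its rate is $1/\beta$, which can be any number greater than $2$.

\begin{proof}
Let $f$ and $g$ have the same data. For real $x$ and $y$ we can write
\begin{equation}\label{Eq:trig}
 |\vec w(y)\ast f(x)|^2-|\vec w(y)\ast g(x)|^2=\sum_{|k|\le d}e^{2\pi iky}F_k(x)
\end{equation}
with $F_k\in PW_{2\pi}$. Put $a=L\beta$ and $H_l(x)=\sum_ke^{2\pi ikl/L}F_k(x+l\beta)$. Then $H_l(t_n)=0$, and
\[
 H_l^{(s)}(na)=\Psi_s\big((nL+l)\beta\big),\qquad\text{where }\Psi_s(x)=\sum_{|k|\le d}e^{2\pi ikx/a}F_k^{(s)}(x).
\]
The function $\Psi_s$ lies in $PW_\gamma$ with $\gamma=2\pi+2\pi d/a<\pi/\beta$. Consequently the series $\sum_j\Psi_s(j\beta)e^{-ij\beta\xi}$ vanishes for almost every $\xi$ with $\gamma<|\xi|<\pi/\beta$. If $H_l^{(s)}(na)=O(2^{-|n|})$ for all $l$, then this series is real analytic, so all its coefficients vanish. This is \eqref{Eq:rigid}, and Lemma \ref{L:perturb} gives $H_l\equiv0$.

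For each $x$, the trigonometric polynomial \eqref{Eq:trig} now vanishes at the $L>2d$ points $y=l/L$, hence for all $y$. In particular $|\vec v_m\ast f|=|\vec v_m\ast g|$ on $\R$, and Lemma \ref{L:line} applies.
\end{proof}

\begin{example}\label{Ex:two}
For the matrix \eqref{Eq:V} and $b_1=\beta$, we may take $\vec w(y)=(\cos\pi y,\sin\pi y)^T$ and $d=1$. So whenever $0<\beta<\frac12-\frac1L$, the numbers
\[
 \Big|\cos\frac{\pi l}{L}\,f(t_n+l\beta)+\sin\frac{\pi l}{L}\,f\big(t_n+(l+1)\beta\big)\Big|,\qquad 0\le l<L,\ n\in\Z,
\]
determine every $f\in PW_\pi$ up to $\sim$. The choice $L=7$, $\beta=\frac13$ attains for all signals the rate $3$ that \cite{LLW} attains for generic signals.
\end{example}

\section{The Necessary Rate for Finite Structured Convolutions}

In this section we show that the constant $2$ in Theorem \ref{Th:finite} is optimal. In particular, the infinite tails in Theorem \ref{Th:gauss} cannot be dispensed with. We allow complex shifts and coefficients that depend on the sample, as in the structured modulations of \cite{PYB14}.

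\begin{theorem}\label{Th:lower}
Let $K\in\mathbb N$ and $R>0$. Let $\{t_\nu\}$ be a real sequence, possibly with repetitions, such that $\mathcal D^+(\{t_\nu\})<2$, and let
\[
 \psi_\nu(f)=\sum_{k=1}^Kc_{\nu,k}f(z_{\nu,k}),\qquad c_{\nu,k},z_{\nu,k}\in\C,\quad|z_{\nu,k}-t_\nu|\le R .
\]
Then there are nonzero $u,v\in PW_\pi$ with $\psi_\nu(u)\psi_\nu(v)=0$ for all $\nu$, and $\{|\psi_\nu(f)|\}$ does not do conjugate phase retrieval on $PW_\pi$.
\end{theorem}

The first conclusion says that the complement property of \cite{BCE06} fails. For point evaluations one proves this by splitting the samples into any two sets of density less than one; compare \cite{Tha11,ADGT17}. That is not enough here, as the next example shows.

\begin{example}
By Carlson's theorem, each set $\{j/2:j\ge j_0\}$ is a set of uniqueness for $PW_\pi$, so finite combinations of evaluations on it are dense in the dual space. We can therefore choose a sequence of such combinations, supported on successive disjoint intervals, that is dense in the dual space. We may arrange that each interval consists of whole blocks of $K$ consecutive points. Cutting the combinations along the blocks gives a complete system of $K$-term functionals of upper density at most $2/K$.
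\end{example}

The splitting must therefore depend on the coefficients. We group the functionals by short intervals and show that a family of density less than one has few small singular values. An averaging argument then produces a good splitting on each long interval. Finally we glue the long intervals together.

\subsection{Local Spaces of Functionals}

Choose $0<\rho<1$ with $\mathcal D^+(\{t_\nu\})<2\rho$, and put
\[
 \eta=\pi(1-\rho)/4,\qquad\sigma_k=\pi\rho+k\eta\quad(k=1,2,3).
\]
Let $C_0$ bound the number of $t_\nu$ in a closed unit interval. Take $\ell>2R+4$ so large that every closed interval of length $\ell$ contains at most $m=\lfloor2\rho\ell\rfloor\ge1$ of the $t_\nu$, and that
\begin{equation}\label{Eq:ell}
 KC_0(2R+3)/\ell<\eta/(2\pi).
\end{equation}
Put $N=Km$, and fix $q\in\mathbb N$ with $\pi\rho(1+1/q)<\sigma_1$. Positive constants denoted by $c$ or $C$, with or without numerical subscripts, depend only on these parameters. In particular, they do not depend on the coefficients of any functional.

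For $j\in\Z$ consider the rectangles
\begin{align*}
 \Omega_j&=\{z:|\re z-j\ell|<\ell/2,\ |\im z|<R+1\},\\
 B_j&=\{z:|\re z-j\ell|\le\ell/2-1,\ |\im z|\le R\}.
\end{align*}
Let $\mathcal H_j$ be the dual of the Bergman space $L^2_a(\Omega_j)$. It is a Hilbert space, and we denote its norm by $|\cdot|$. For $F$ bounded and analytic on $\Omega_j$, define $F\phi$ by $(F\phi)(h)=\phi(Fh)$. Then
\[
 \inf_{\Omega_j}|F|\cdot|\phi|\le|F\phi|\le\sup_{\Omega_j}|F|\cdot|\phi| .
\]
We write $\|\cdot\|_\sigma$ for the norm of a functional restricted to $PW_\sigma$. The $\Omega_j$ are disjoint subsets of a strip, so Plancherel's theorem gives
\begin{equation}\label{Eq:bessel}
 \Big\|\sum_j\phi_j\Big\|_\sigma\le C_1\Big(\sum_j|\phi_j|^2\Big)^{1/2},\qquad\phi_j\in\mathcal H_j,\ \sigma\le\pi .
\end{equation}

Let $\mathcal P_j$ be the set of monic polynomials of degree at most $N$ with all zeros in $B_j$. For $p\in\mathcal P_j$ put $p^\perp=\{\phi\in\mathcal H_j:p\phi=0\}$. The successive divided differences at the zeros of $p$ form a basis of $p^\perp$. They depend continuously on the zeros in the norm of $\mathcal H_j$, by Cauchy's formula. A functional $\phi\in p^\perp$ takes the same value at $h$ as at the Hermite interpolant of $h$ at these zeros. By Newton's formula, the coefficients of this interpolant in powers of $z-j\ell$ are at most $C\|h\|_{L^2(\Omega_j)}$. Hence
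\begin{equation}\label{Eq:moments}
 |\phi|\le C\max_{0\le r<N}\big|\phi\big((z-j\ell)^r\big)\big|,\qquad\phi\in p^\perp,\ p\in\mathcal P_j .
\end{equation}

\begin{definition}
A \emph{local space at $j$} is a subspace of dimension at most $m$ of some $p^\perp$ with $p\in\mathcal P_j$. A set $S\subset\Z$ is \emph{thin} if it has at most $q+1$ elements in each block $\{2qk,\dots,2qk+2q-1\}$.
\end{definition}

We start with two lower bounds. The first is a form of Beurling's interpolation theorem \cite{Beu89}. The second is in the spirit of Tur\'an's lemma for exponential sums. Both use a standard canonical product, which is constructed in Lemma \ref{L:product} of the Appendix.

\begin{lemma}\label{L:hermite}
Let $S$ be finite and thin. If $p_j\in\mathcal P_j$, $\deg p_j\le m$ and $\phi_j\in p_j^\perp$ for $j\in S$, then
\[
 \Big\|\sum_{j\in S}\phi_j\Big\|_{\sigma_1}\ge c_0\Big(\sum_{j\in S}|\phi_j|^2\Big)^{1/2}.
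\]
\end{lemma}

\begin{proof}
We have $\pi(q+1)m/(2q\ell)<\sigma_1$. So for each $j\in S$, Lemma \ref{L:product} gives an entire function $F_j$ of type at most $\sigma_1$ that is divisible by $p_k$ for all $k\in S\setminus\{j\}$, with $|F_j|\ge1$ on $\Omega_j$ and $|F_j(x)|\le C(1+|x-j\ell|)^{-N-1}$ on $\R$. Apply \eqref{Eq:moments} to $F_j\phi_j$. For some $r<N$, a unimodular multiple $f_j$ of $(z-j\ell)^rF_j$ satisfies
\[
 \phi_j(f_j)\ge c|\phi_j|,\quad\phi_k(f_j)=0\ \ (k\ne j),\quad|f_j(x)|\le C(1+|x-j\ell|)^{-2}.
\]
Put $f=\sum_j|\phi_j|f_j$. Then $\|f\|^2\le C\sum_j|\phi_j|^2$ by the Cauchy--Schwarz inequality, and $\sum_j\phi_j(f)\ge c\sum_j|\phi_j|^2$.
\end{proof}

\begin{lemma}\label{L:turan}
Let $J\subset\Z$ be finite and nonempty. If $p_j\in\mathcal P_j$ and $\phi_j\in p_j^\perp$ for $j\in J$, then
\[
 \Big\|\sum_{j\in J}\phi_j\Big\|_{\sigma_1}\ge e^{-C_2\#J}\max_{j\in J}|\phi_j| .
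\]
\end{lemma}

\begin{proof}
After a translation, the maximum is attained at $j=0$. Put $P=N\#J$. List the zeros of the $p_j$ with $j\ne0$ as $\zeta_1,\dots,\zeta_s$, with multiplicity and in order of increasing modulus. Then $s\le P$ and $|\zeta_k|\ge ck$. Moreover, $c|\zeta_k|\le|z-\zeta_k|\le C|\zeta_k|$ for $z\in\Omega_0$. Let
\[
 \gamma_k=c_1\min(1/P,1/|\zeta_k|),
\]
where $c_1\le\sigma_1/2$ is so small that $\gamma_k|z-\zeta_k|\le1$ on $\Omega_0$. Fix a function $F_0$ of type at most $\sigma_1/2$ with $|F_0|\ge1$ on $\Omega_0$ and $|F_0(x)|\le C(1+|x|)^{-N-1}$ on $\R$; Lemma \ref{L:product} provides one. Set
\[
 F(z)=F_0(z)\prod_{k=1}^s\sin\big(\gamma_k(z-\zeta_k)\big).
\]
This function has type at most $\sigma_1$, and $|F|\le e^{c_1R}|F_0|$ on $\R$. On $\Omega_0$ the $k$-th sine has modulus at least $c_2k/P$, where $c_2\le1$. Hence
\[
 |F|\ge c_2^s\,s!/P^s\ge(c_2/e)^P\quad\text{on }\Omega_0 .
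\]
By \eqref{Eq:moments}, some $f=z^rF$ with $r<N$ satisfies $|\phi_0(f)|\ge c(c_2/e)^P|\phi_0|$. Since $\|f\|\le C$ and $\phi_j(f)=0$ for $j\ne0$, the lemma follows.
\end{proof}

\subsection{Counting Small Singular Values}

The next lemma extends Lemma \ref{L:hermite} to arbitrary local spaces, at the cost of a small proportion of the dimensions. Direct sums carry the $\ell^2$ norm.

\begin{lemma}\label{L:few}
For every $\varepsilon>0$ there is $\tau>0$ with the following property. If $S$ is finite and thin and $\Phi_j$ is a local space at $j$ for each $j\in S$, then
\[
 \Big\|\sum_{j\in S}\phi_j\Big\|_{\sigma_2}\ge\tau\Big(\sum_{j\in S}|\phi_j|^2\Big)^{1/2}
\]
on a subspace of $\bigoplus_{j\in S}\Phi_j$ of codimension at most $\varepsilon\#S$.
\end{lemma}

\begin{proof}
On $\mathcal H_j$ let $X\phi=(z-j\ell)\phi$, so that $\|X\|\le C$. For a local space $\Phi$ with orthogonal projection $P$, define
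\[
 \df(\Phi)=\|(I-P)XP\|_{HS},
\]
where the norm is the Hilbert--Schmidt norm.

\emph{Step 1: spaces with small $\df$.} Suppose that $\Phi\subset p^\perp$ and $\df(\Phi)=0$. Then $\Phi$ is invariant under $X$, so the polynomials annihilated by $\Phi$ form an ideal containing $p$. By \eqref{Eq:moments}, its monic generator $\tilde p$ has degree $\dim\Phi$, and $\Phi=\tilde p^\perp$.

The projections onto the local spaces at $j$ form a norm compact set, because the divided differences depend continuously on the zeros. The function $\df$ is continuous on this set. Hence for every $\delta'>0$ there is $\delta>0$, independent of $j$ by translation, with the following property: if $\df(\Phi)<\delta$, then there is $\tilde p\in\mathcal P_j$ of degree at most $m$ such that each $\phi\in\Phi$ lies within $\delta'|\phi|$ of $\tilde p^\perp$. Fix $\delta'$ with $c_0(1-\delta')-C_1\delta'\ge c_0/2$. Lemma \ref{L:hermite} and \eqref{Eq:bessel} then give
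\begin{equation}\label{Eq:near}
 \Big\|\sum_j\phi_j\Big\|_{\sigma_1}\ge\frac{c_0}{2}\Big(\sum_j|\phi_j|^2\Big)^{1/2}
\end{equation}
whenever $j$ runs over a finite thin set and each $\phi_j$ lies in a local space at $j$ with $\df<\delta$.

\emph{Step 2: a complex modulation makes $\df$ small for most $j$.} If $\Phi$ is a local space, then so is $e^{i\theta X}\Phi$ for every $\theta\in\C$. Take an orthonormal basis $\{e_k\}$ of $\Phi$, and let $U(\theta)$ be the logarithm of the Gram determinant of $\{e^{i\theta X}e_k\}$. Then $U(0)=0$ and $U(\theta)\le2m\|X\||\theta|$. Moreover,
\[
 \Delta U(\theta)=4\,\df(e^{i\theta X}\Phi)^2 .
\]
This is the usual curvature formula for a holomorphic family of subspaces. To check it at $\theta=0$, expand $\log\det=\operatorname{tr}\log$ to second order; the coefficient of $\theta\bar\theta$ is $\|XP\|_{HS}^2-\|PXP\|_{HS}^2=\df(\Phi)^2$. The general case follows because a change of basis adds a constant to $U$. By Jensen's formula,
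\[
 \int_{|\theta|<r}\Delta U\,dA\le\int_{|\theta|<er}\log\frac{er}{|\theta|}\,\Delta U\,dA=\int_0^{2\pi}U(er\,e^{it})\,dt\le Cr .
\]
So the mean of $\df(e^{i\theta X}\Phi)^2$ over the disc $|\theta|<r$ is at most $C/r$. Summing over $j$, we find $\theta_0$ with $|\theta_0|<r$ and
\[
 \sum_{j\in S}\df(e^{i\theta_0X}\Phi_j)^2\le C\#S/r .
\]
Let $S'=\{j\in S:\df(e^{i\theta_0X}\Phi_j)<\delta\}$ and $E=\bigoplus_{j\in S'}\Phi_j$. The codimension of $E$ is at most $mC\#S/(r\delta^2)$. We fix $r>\eta$, depending only on $\varepsilon$ and the fixed parameters, so that this is at most $\varepsilon\#S/2$.

\emph{Step 3: return to a small real modulation.} Let $D=\dim E\le m\#S$; we may assume $D>0$. Define operators from $E$ to the dual of $PW_{\sigma_1}$ by
\[
 T(\theta)(\phi_j)_j=\sum_{j\in S'}e^{i\theta X}\phi_j .
\]
They depend holomorphically on $\theta$, and $\|T(\theta)\|\le C_1e^{C|\theta|}$. By \eqref{Eq:near}, $T(\theta_0)$ is bounded below by $(c_0/2)e^{-Cr}$. Let $W$ be an isometry of $E$ onto the range of $T(\theta_0)$. The subharmonic function
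\[
 \frac1D\log|\det W^*T(\theta)|
\]
is at most $\log C_1+2Cr$ for $|\theta|\le2r$, and at least $\log(c_0/2)-Cr$ at $\theta_0$. In the disc $|\theta|<2r$ slit along $[-\eta,\eta]$, the harmonic measure of the slit is bounded below on $|\theta|\le r$. By the two-constants theorem there is $\theta_1\in[-\eta,\eta]$ at which the function is at least $-C_\varepsilon$. Here $C_\varepsilon$ does not depend on $S$ or on the $\Phi_j$.

The $D$ singular values of $T(\theta_1)$ thus have product at least $e^{-C_\varepsilon D}$, and each is at most $C_3=C_1e^{C\eta}$. For $\tau<C_3$, the number of them below $\tau$ is at most
\[
 D\,\frac{C_\varepsilon+\log C_3}{\log(C_3/\tau)} .
\]
We choose $\tau$, independently of $S$, so that this is at most $\varepsilon\#S/2$. Finally, multiplication by $e^{i\theta_1z}$ maps $PW_{\sigma_1}$ isometrically into $PW_{\sigma_2}$. Hence
\[
 \Big\|\sum_{j\in S'}\phi_j\Big\|_{\sigma_2}\ge\big\|T(\theta_1)(e^{i\theta_1j\ell}\phi_j)_j\big\|_{\sigma_1}.
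\]
The map $(\phi_j)_j\mapsto(e^{i\theta_1j\ell}\phi_j)_j$ is unitary on $E$, so the lemma follows.
\end{proof}

\subsection{Splitting the Measurements}

A \emph{transversal} is a set $A\subset\{0,\dots,2n-1\}$ containing exactly one element of each pair $\{2k,2k+1\}$. Its complement $A^c$ is also a transversal.

\begin{lemma}\label{L:split}
For every $\alpha>0$ there is $n_0$ such that the following holds for $n\ge n_0$. Given local spaces $\Phi_j$ at $j=0,\dots,2n-1$, there is a transversal $A$ such that both $S=A$ and $S=A^c$ satisfy
\[
 \Big\|\sum_{j\in S}\phi_j\Big\|_{\sigma_2}\ge e^{-\alpha n}\max_{j\in S}|\phi_j|\qquad\text{for all }\phi_j\in\Phi_j .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\alpha/(16qC_2)$ and take $\tau$ from Lemma \ref{L:few}. Say that $j$ is \emph{close to} a set $S\not\ni j$ if there are $\phi_k\in\Phi_k$, for $k\in S\cup\{j\}$, such that
\begin{equation}\label{Eq:close}
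 |\phi_j|=1,\qquad\Big\|\phi_j+\sum_{k\in S}\phi_k\Big\|_{\sigma_2}\le e^{-\alpha n/2}.
\end{equation}

Fix a transversal $A$ and a residue class modulo $q$. Let $J$ be the set of $j\notin A$ that are close to $A$ and for which $\lfloor j/2\rfloor$ lies in this class. Then $A\cup J$ is thin. For each $j\in J$ choose a vector as in \eqref{Eq:close}, regarded as an element of $\bigoplus_{k\in A\cup J}\Phi_k$. A combination of these vectors with coefficient vector $x\ne0$ has norm at least $\|x\|_2$, as its components in $J$ show. The sum of its components has $\|\cdot\|_{\sigma_2}$ norm at most $\sqrt n\,e^{-\alpha n/2}\|x\|_2$, which is less than $\tau\|x\|_2$ for large $n$. So these vectors span a space of dimension $\#J$ that meets the subspace of Lemma \ref{L:few} only in $0$, and $\#J\le2\varepsilon n$. Summing over the residue classes, we see that at most $2q\varepsilon n$ indices outside $A$ are close to $A$.

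Let $\mathrm{Bad}(A)$ be the set of $j\in A$ that are close to $A\setminus\{j\}$. For such $j$, let $A'$ be the transversal obtained by exchanging $j$ for its partner. Then $j\notin A'$, and $j$ is close to $A'$. The map $(A,j)\mapsto(A',j)$ is injective, so the average of $\#\mathrm{Bad}(A)$ over all transversals is at most $2q\varepsilon n$. We can therefore choose $A$ with
\[
 \#\mathrm{Bad}(A)+\#\mathrm{Bad}(A^c)\le4q\varepsilon n=\frac{\alpha n}{4C_2}.
\]

Let $S$ be $A$ or $A^c$. Suppose that $\max_{j\in S}|\phi_j|=1$ and $\|\sum_{j\in S}\phi_j\|_{\sigma_2}<e^{-\alpha n}$. Dividing by $|\phi_j|$, we see that $J'=\{j\in S:|\phi_j|\ge e^{-\alpha n/2}\}$ is contained in $\mathrm{Bad}(S)$. Lemma \ref{L:turan} and \eqref{Eq:bessel} now give
\[
 e^{-\alpha n/4}\le\Big\|\sum_{j\in J'}\phi_j\Big\|_{\sigma_2}\le e^{-\alpha n}+C_1\sqrt n\,e^{-\alpha n/2},
\]
which is false for large $n$.
\end{proof}

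\begin{proof}[Proof of Theorem \ref{Th:lower}]
Put $\omega=\eta/(4\pi K)$. For a large integer $n$ let
\[
 L=2n+\lceil\omega n\rceil,\qquad I_k=\{kL,\dots,kL+2n-1\}\quad(k\in\Z).
\]
By Lemma \ref{L:cutoff} of the Appendix there are $\alpha>0$, independent of $n$, and functions $w_k\in PW_\eta$ with $|w_k|\le1$ on $\R$ and
\begin{equation}\label{Eq:w}
\begin{aligned}
 |w_k|&\ge\tfrac12&&\text{on }\Omega_j\text{ for }j\in I_k,\\
 |w_k|&\le e^{-2\alpha n}|k-k'|^{-2}&&\text{on }\Omega_j\text{ for }j\in I_{k'},\ k'\ne k .
\end{aligned}
\end{equation}
The requirements on the size of $n$ below involve only the fixed parameters.

\emph{Step 1: discarding a sparse set of functionals.} Assign $\nu$ to $j$ if
\[
 j\in\bigcup_kI_k,\qquad j\notin\{0,1\},\qquad|t_\nu-j\ell|\le\ell/2-R-1 .
\]
In that case all the nodes $z_{\nu,k}$ lie in $B_j$. At most $m$ indices are assigned to each $j$. If $\nu$ is unassigned, then $t_\nu$ lies within $R+1$ of $\ell(\Z+\frac12)$, or within $\ell/2$ of a point $j\ell$ with $j\notin\bigcup_kI_k$ or $j\in\{0,1\}$. By \eqref{Eq:ell}, the real parts of the nodes of the unassigned functionals have upper density at most
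\[
 KC_0(2R+3)/\ell+Km\omega/\ell<\eta/\pi .
\]
Lemma \ref{L:product} gives an entire function $G\not\equiv0$ of type at most $\eta$, bounded on $\R$, that vanishes at all these nodes.

For $j\in\bigcup_kI_k\setminus\{0,1\}$, let $\Phi_j$ be the span of the functionals $G\psi_\nu$ with $\nu$ assigned to $j$. For $j=0,1$, let $\Phi_j$ be spanned by evaluation at $j\ell$. All of these are local spaces.

\emph{Step 2: the splitting.} For each $k$ apply Lemma \ref{L:split}, translated by $kL\ell$, to the local spaces $w_k\Phi_j$, $j\in I_k$. This splits $I_k$ into two sets $A_k$ and $I_k\setminus A_k$. Let $S$ be either $\bigcup_kA_k$ or $\bigcup_k(I_k\setminus A_k)$, and put $S_k=S\cap I_k$. By \eqref{Eq:w},
\begin{equation}\label{Eq:block}
 \Big\|\sum_{j\in S_k}w_k\phi_j\Big\|_{\sigma_2}\ge\tfrac12e^{-\alpha n}\max_{j\in S_k}|\phi_j|,\qquad\phi_j\in\Phi_j .
\end{equation}

\emph{Step 3: interpolation on $S$.} Let $Y$ be the $\ell^1$ direct sum of the dual spaces $\Phi_j^*$, $j\in S$. For $f\in PW_\pi$, let $\mathcal Rf$ be the sequence whose $j$-th entry is the form $\phi\mapsto\phi(f)$ on $\Phi_j$. We claim that every $y\in Y$ equals $\mathcal Rf$ for some $f\in PW_{\sigma_3}$.

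Let $y^k$ be the restriction of $y$ to $S_k$. By \eqref{Eq:block} and the Hahn--Banach theorem, there is $h_k\in PW_{\sigma_2}$ with $\|h_k\|\le2e^{\alpha n}\|y^k\|$ such that $\mathcal R(w_kh_k)$ agrees with $y^k$ on $S_k$. By \eqref{Eq:w}, the remaining entries of $\mathcal R(w_kh_k)$ have total norm at most
\[
 \sum_{k'\ne k}Cn\,e^{-2\alpha n}|k-k'|^{-2}\|h_k\|\le\tfrac12\|y^k\|
\]
for large $n$. Thus $\tilde f=\sum_kw_kh_k\in PW_{\sigma_3}$ satisfies $\|\tilde f\|\le2e^{\alpha n}\|y\|$ and $\|y-\mathcal R\tilde f\|\le\frac12\|y\|$. Repeating the construction on the successive errors and summing proves the claim.

\emph{Step 4: conclusion.} The set $S$ contains exactly one of $0$ and $1$. Take $y\ne0$ supported at that index, and let $\mathcal Rf=y$. Then $Gf$ is a nonzero element of $PW_\pi$, because $\sigma_3+\eta=\pi$. Moreover, $\psi_\nu(Gf)=0$ whenever $\nu$ is unassigned or is assigned to an element of $S$. The two choices of $S$ give the required functions $u$ and $v$.

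If $u$ and $v$ are linearly dependent, then $\psi_\nu(u)=0$ for all $\nu$, so $u$ has the same data as $0$. Otherwise the functions $u+\lambda v$, $|\lambda|=1$, all have the same data and lie on distinct complex lines. An equivalence class of $\sim$ lies in a union of two complex lines. In both cases conjugate phase retrieval fails.
\end{proof}

\section{Appendix}

\subsection*{Two Auxiliary Functions}

Both constructions are standard. We give the proofs because the uniformity of the constants is needed above. The rectangles $\Omega_j$ are those of Section 3.

\begin{lemma}\label{L:product}
Let $d\in\mathbb N$, $h>0$, $s\ge0$ and $\sigma>\pi d/h$. Let $Z$ be a multiset in $\{|\im z|\le R\}$ which, for some $x_0\in\R$, has at most $d$ points in each strip $x_0+kh\le\re z<x_0+(k+1)h$. Then there is an entire function $F\not\equiv0$ of exponential type at most $\sigma$ that vanishes on $Z$, with multiplicity, and satisfies
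\[
 |F(x)|\le C(1+|x|)^{-s},\qquad x\in\R .
\]
If $\operatorname{dist}(Z,\Omega_0)\ge1$, then in addition $|F|\ge1$ on $\Omega_0$. The constant $C$ depends only on $d,h,s,\sigma,R,\ell$.
\end{lemma}

\begin{proof}
We may assume $|x_0|\le h$. Let $k_0$ be a large constant, and add real points so that each strip with $|k|>k_0$ contains exactly $d$ points. Write them as $h(k+e_{k,r})$, $1\le r\le d$, where $|e_{k,r}|\le C$. With $w=z/h$, put
\[
 P(z)=\prod_{k>k_0}\prod_{r=1}^d\Big(1-\frac{w}{k+e_{k,r}}\Big)\Big(1-\frac{w}{-k+e_{-k,r}}\Big).
\]
On bounded sets each pair of factors is $1+O(k^{-2})$. So the product converges, and $|P|\ge\frac12$ on $\Omega_0$ if $k_0$ is large enough. For $\operatorname{dist}(w,\Z)\ge\frac14$ we have
\[
 \frac{1-w/(k+e_{k,r})}{1-w/k}=1+\frac{e_{k,r}\,w}{(k+e_{k,r})(k-w)}
\]
and
\[
 \sum_{k\ne0}\frac{|w|}{|k|\,|k-w|}\le C\log(2+|w|).
\]
Comparison with the product for $\sin\pi w$ gives
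\[
 |P(z)|\le C(1+|z|)^Ce^{\pi d|\im z|/h}
\]
for these $w$, and hence everywhere by the maximum principle. Let $Z_0$ be the part of $Z$ in the strips with $|k|\le k_0$, and set
\[
 F(z)=2P(z)\Big(\frac{2\sin\epsilon z}{\epsilon z}\Big)^p\prod_{\zeta\in Z_0}(z-\zeta).
\]
Choose first the integer $p$ large enough to give the decay. Then choose $\epsilon>0$ so that $p\epsilon\le\sigma-\pi d/h$ and $|\epsilon z|\le1$ on $\Omega_0$.
\end{proof}

\begin{lemma}\label{L:cutoff}
Let $\alpha=\eta\omega\ell/(8e)$. For all large $n$ there are $w_k\in PW_\eta$ that satisfy \eqref{Eq:w} and $0\le w_k\le1$ on $\R$.
\end{lemma}

\begin{proof}
It suffices to construct $w_0$ and to put $w_k=w_0(\cdot-kL\ell)$. Let $g=\lceil\omega n\rceil\ell/2$ and
\[
 I=[-\ell/2-g,\ 2n\ell-\ell/2+g].
\]
For $z\in\Omega_j$ with $j\in I_0$, the distance from $\re z$ to $\R\setminus I$ is at least $g$. For $z\in\Omega_j$ with $j\in I_k$ and $k\ne0$, the distance from $\re z$ to $I$ is at least $|k|g$. Let $s$ be the largest even integer not exceeding $\eta g/e$, so that $s\ge4\alpha n-2$. Put
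\[
 \Lambda(z)=a_s\Big(\frac{\sin(\eta z/s)}{\eta z/s}\Big)^s,\qquad w_0(z)=\int_I\Lambda(z-t)\,dt,
\]
where $a_s$ is chosen so that $\int_\R\Lambda=1$. Integration over $|x|\le1/\eta$ shows that $a_s\le C$. By Cauchy's theorem, $\int_\R\Lambda(z-t)\,dt=1$ for every $z$. For $|y|\le R+1$ we have $|\Lambda(x+iy)|\le C(s/(\eta|x|))^s$. Therefore, for large $n$ and all $k\ge1$,
\[
 \int_{|x|\ge kg}|\Lambda(x+iy)|\,dx\le Cn\,e^{-s}k^{1-s}\le e^{-2\alpha n}k^{-2}.
\]
With $k=1$ this bounds $|1-w_0|$ on the rectangles indexed by $I_0$. For general $k$ it bounds $|w_0|$ on the rectangles indexed by $I_{\pm k}$.
\end{proof}

\subsection*{Conjugate Phase Retrieval in Larger Spaces}

The bandwidth entered the proof of Theorem \ref{Th:gauss} only through Lemma \ref{L:line}. If $\Gamma$ is dense, the same proof shows that the scheme does conjugate phase retrieval on all of $\mathcal E$. For example, one can take the shifts $0,1,\sqrt2$ and the real $3\times6$ matrix of \cite[Example 1]{LLW}. A single scheme of arbitrarily small rate then works for all bounded bandlimited functions, with no knowledge of the bandwidth. Convolution with $e^{-x^2}$ maps $L^2(\R)$ injectively into $\mathcal E$ and commutes with conjugation. Preceded by this convolution, the scheme does conjugate phase retrieval on all of $L^2(\R)$.

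\subsection*{Concluding Remarks}

Theorems \ref{Th:gauss} and \ref{Th:finite} are uniqueness theorems. Their proofs extract information from very small displacements of the sampling points, and we claim neither a stability estimate nor a practical algorithm. Theorems \ref{Th:finite} and \ref{Th:lower} determine the infimum of the rates for finite structured convolutions. They do not decide whether a scheme of the form \eqref{Eq:scheme} attains the rate $2$ itself.

\end{document}
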